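# Limits of componentwise norms for preconditioning the planar Oseen problem

Claude

*Autonomous unpublished manuscript*

A norm in which a saddle-point matrix is stable is also a preconditioner, whose quality is the ratio of the two Babuška constants. We estimate the smallest such ratio for the planar Oseen problem, with viscosity $\nu\in(0,1]$ and reaction coefficient $\sigma\in[0,1]$, when the two velocity components carry the same norm. That norm and the pressure norm are arbitrary. For every fixed, smooth, nonzero enclosed wind, and for stable conforming elements on sufficiently fine meshes, the best ratio lies between constant multiples of $(\sigma+\nu^{1/3})^{-1}$ and $(\sigma+\nu)^{-1}$. Both orders are attained: the first by a wind in an annular domain, the second by every wind with a circular eddy.

**Contents.** 1 Introduction · 2 Preliminaries · 3 Optimal componentwise norms · 4 Applications · 5 Conclusions

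# 1 Introduction

A mixed finite element method for linearized incompressible flow produces matrices

$$K=\begin{pmatrix}F&B^T\\ B&0\end{pmatrix},\qquad H=\begin{pmatrix}H_1&0\\0&H_2\end{pmatrix}.\tag{1.1}$$

Here $K$ is the system matrix, and the symmetric positive-definite matrices $H_1,H_2$ represent norms for the velocity and the pressure. The Babuška constants are

$$C_1=\max_{x\ne0}\max_{y\ne0}\frac{y^TKx}{\|x\|_H\|y\|_H},\qquad C_2=\min_{x\ne0}\max_{y\ne0}\frac{y^TKx}{\|x\|_H\|y\|_H},\tag{1.2}$$

so that $C_1/C_2$ is the condition number of $H^{-1/2}KH^{-1/2}$.

Loghin and Wathen [10] based a general analysis of block preconditioners on these constants. For the Oseen problem their estimates are independent of the mesh, but they deteriorate as the viscosity $\nu$ tends to zero. Since $H$ may be chosen freely, one can ask how much of the deterioration a better norm would remove.

The block $F$ consists of two copies of a scalar convection-diffusion matrix. The velocity norm in [10] has the same form,

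$$H_1=\operatorname{diag}(H_0,H_0),\tag{1.3}$$

which is what allows one scalar solver to serve for both components. We call such norms *componentwise*. Let $\Gamma_h$ be the infimum of $C_1/C_2$ over all $H_0$ and $H_2$. These matrices may be dense and may depend on the wind, the parameters and the mesh. We also include a reaction coefficient $\sigma\in[0,1]$, which represents an inverse time step.

For every fixed, smooth, nonzero enclosed planar wind, for $\nu\le1$, and for stable conforming elements on sufficiently fine meshes, we prove that

$$\frac{c}{\sigma+\nu^{1/3}}\le\Gamma_h\le\frac{C}{\sigma+\nu}.\tag{1.4}$$

In particular, there is no such wind for which a componentwise norm makes the steady problem uniformly stable. The reason is topological: the tangent to a closed streamline turns through $2\pi$. Each side of (1.4) gives the true order for some wind. If the wind has a mirror-symmetric eddy, the exponent $1/3$ can be replaced by any number below $1$.

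Estimates for the Oseen problem in particular norms, or for particular preconditioners, are given in [7], [9], [10]. Chen and Greif [4] extended the field-of-values analysis to block-diagonal preconditioners when the skew-symmetric part is small. For symmetric problems such as generalized Stokes flow, parameter-robust componentwise norms exist [11], [13]. Sangalli [12] obtained uniform norms for coercive nonsymmetric operators by interpolation. For scalar convection-diffusion they involve half a derivative along the wind; see also [5]. Our upper bound carries this idea over to divergence-free fields. Our lower bound shows that these two kinds of robustness cannot be combined in the steady problem. We know of no earlier lower bound that covers all norms of the form (1.3).

Section 2 fixes the setting and gives two algebraic estimates. Section 3 proves (1.4) and its sharpness. Section 4 treats standard test problems, time stepping and augmented norms.

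# 2 Preliminaries

## 2.1 Definitions and standard results

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain, and let $(\cdot,\cdot)$ and $\|\cdot\|$ refer to $L^2(\Omega)$. Put $J(v_1,v_2)=(-v_2,v_1)$ and $\nabla^\perp=J\nabla$.

A *wind* is a field $b=\nabla^\perp\psi$, where $\psi\in C_c^\infty(\mathbb R^2)$ is nonconstant in $\Omega$ and constant on each component of $\partial\Omega$. Its flow $\Phi_t$ preserves area and maps $\Omega$ onto itself. We write $D=b\cdot\nabla$ and

$$\mathcal F_\sigma(u,v)=\nu(\nabla u,\nabla v)+\sigma(u,v)+(Du,v),\qquad u,v\in H_0^1(\Omega)^2.$$

The last term is skew-symmetric. Throughout, $0<\nu\le1$ and $0\le\sigma\le1$. Constants implied by $\lesssim$ and $\asymp$ may depend on $\Omega$ and $b$, but not on $\nu$, $\sigma$ or the mesh.

Let $X_h\subset H_0^1(\Omega)$ and $Q_h\subset L_0^2(\Omega)$ be finite-dimensional spaces that approximate every element as $h\to0$. We assume that $(X_h^2,Q_h)$ satisfies the Stokes inf-sup condition uniformly in $h$. The matrices $F$ and $B$ represent $\mathcal F_\sigma(u,v)$ and $-(\operatorname{div}u,p)$.

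Let $Z$ be the space of divergence-free fields in $H_0^1(\Omega)^2$, and let $Z_h\subset X_h^2$ correspond to $\ker B$. We use two standard consequences of these assumptions:

- **(A1)** Every $u\in Z$ is an $H^1$-limit of fields $u_h\in Z_h$.
- **(A2)** Every weak $H^1$-limit of fields $u_h\in Z_h$, as $h\to0$, belongs to $Z$.

**Definition 1** *The optimal componentwise ratio $\Gamma_h=\Gamma_h(\nu,\sigma)$ is the infimum of $C_1/C_2$ over all symmetric positive-definite $H_0$ and $H_2$, with $H_1$ given by (1.3).*

"For small $h$" will mean for $h\le h_0$, where $h_0$ may depend on $\nu$, $\sigma$, the wind and the family of spaces.

**Definition 2** *An eddy is a compact annular subset of $\Omega$ on which $\nabla\psi\neq0$ and which is filled by closed streamlines, one for each value of $\psi$ in an interval. It is symmetric if some reflection of the plane maps each of these streamlines onto itself. It is circular if they are concentric circles.*

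Every wind has an eddy. Indeed, Sard's theorem gives a regular value in $\psi(\Omega)$ different from the finitely many boundary values. A component of that level set in $\Omega$ is a smooth Jordan curve, and the nearby level curves fill an eddy.

An eddy has smooth coordinates $(\psi,\theta)$, with $\theta\in\mathbb R/\mathbb Z$, in which $D$ is $\partial_\theta$ divided by the period of the streamline. The equation $Df=g$ therefore has a smooth solution whenever $g$ is smooth with zero $\theta$-mean on each streamline.

On an eddy we set $q=|\nabla\psi|$, $\mathbf n=\nabla\psi/q$ and $\tau=J\mathbf n$, so that $b=q\tau$. The signed curvature $\kappa$ of the streamlines satisfies

$$D\mathbf n=\kappa b,\qquad D\tau\cdot J\tau=\kappa q,\qquad \oint\kappa\,ds=\pm2\pi.\tag{2.1}$$

The last identity is the theorem of turning tangents. Its sign is constant across the eddy.

## 2.2 Bounds on the stability constants

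The first lemma is a form of Brezzi's estimate [3].

**Lemma 1** *Let $c_1$ be the continuity constant of $F$ in the $H_1$-norm, and let $c_3$ be its inf-sup constant on $\ker B$. If $H_2=BH_1^{-1}B^T$, then*

$$C_1/C_2\le2(1+c_1)^3(1+c_3^{-1}).$$

**Proof** Split the velocity space into $\ker B$ and its $H_1$-orthogonal complement. In suitable $H$-orthonormal bases, $K$ becomes

$$\begin{pmatrix}F_{00}&F_{01}&0\\F_{10}&F_{11}&I\\0&I&0\end{pmatrix}.\tag{2.2}$$

Its norm is at most $1+c_1$. Since $\|F_{00}^{-1}\|=c_3^{-1}$, back substitution bounds the norm of its inverse by $2+c_1+(1+c_1)^2c_3^{-1}$. $\square$

**Remark 1** *If $H_1$ is unrestricted, the infimum of $C_1/C_2$ is $1$. Write the restriction of $F$ to $\ker B$ as $U^{1/2}(I+A)U^{1/2}$, with $U$ positive-definite and $A$ skew-symmetric. Give $\ker B$ the norm matrix $U^{1/2}(I-A^2)^{1/2}U^{1/2}$ (cf. [12]), which makes $F_{00}$ orthogonal. If the norm on a complement is scaled up without bound, (2.2) tends to an orthogonal matrix. Thus $\Gamma_h$ measures exactly the cost of the structure (1.3).*

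For $u\in Z$ define

$$\Theta(u)=(Du,Ju),\qquad W(u)=\sup_{v\in Z\setminus\{0\}}\frac{\mathcal F_\sigma(u,v)^2}{\mathcal F_\sigma(v,v)}.$$

On $Z_h$ we define $\Theta$ by the same formula, and $W_h$ by taking the supremum over $Z_h$. None of these quantities involves $H$.

**Lemma 2** *Let $H_1,H_2$ be arbitrary, and let $x\ne0$ be the coefficient vector of $u_h\in Z_h$. Then*

$$C_2\|x\|_{H_1}^2\le W_h(u_h),\qquad |\Theta(u_h)|\le C_1\|x\|_{H_1}\|Jx\|_{H_1}.\tag{2.3}$$

*Moreover, for each nonzero $u\in Z$,*

$$\Gamma_h\ge\frac{|\Theta(u)|}{2W(u)}\qquad\text{for small }h.\tag{2.4}$$

**Proof** Solve $F^Ty+B^Tp=H_1x$, $By=0$. By (1.2), $\|y\|_{H_1}\le C_2^{-1}\|x\|_{H_1}$. Multiplying the first equation by $x^T$ and by $y^T$ gives

$$y^TFx=\|x\|_{H_1}^2,\qquad y^TFy=y^TH_1x\le C_2^{-1}\|x\|_{H_1}^2.$$

Using $y$ in the definition of $W_h$ proves the first inequality. The second holds because $(u_h,Ju_h)=(\nabla u_h,\nabla Ju_h)=0$, so that $\Theta(u_h)=(Jx)^TFx$.

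Under (1.3), $J$ is an isometry. Hence $\Gamma_h\ge|\Theta(u_h)|/W_h(u_h)$. Choose $u_h\to u$ by (A1); then $\Theta(u_h)\to\Theta(u)$. Let $v_h$ attain $W_h(u_h)$, with $\mathcal F_\sigma(v_h,v_h)=1$. By (A2), every sequence $h\to0$ has a subsequence along which $v_h$ converges weakly to some $v\in Z$ with $\mathcal F_\sigma(v,v)\le1$. Along it, $\mathcal F_\sigma(u_h,v_h)\to\mathcal F_\sigma(u,v)$. Thus $\limsup W_h(u_h)\le W(u)$, and (2.4) follows. $\square$

# 3 Optimal componentwise norms

By (2.4), a lower bound requires a divergence-free field $u$ for which $Du$ is nearly a gradient and yet $(Du,Ju)$ is not small. We construct such fields from narrow jets along closed streamlines.

## 3.1 Some auxiliary results

Every $v\in Z$, extended by zero, has a stream function $\chi\in H^2_{\rm loc}(\mathbb R^2)$ with $v=\nabla^\perp\chi$. For $\phi\in C_c^\infty(\Omega)$,

$$(D\nabla^\perp\phi,\nabla^\perp\chi)=-(L\phi,\chi),\qquad L\phi:=\operatorname{div}(D\nabla\phi).\tag{3.1}$$

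Let $a$ be smooth on an eddy and let $\eta=\eta(\psi)$. Since $D\psi=0$,

$$L(a\eta)=\eta''L_0a+\eta'L_1a+\eta L_2a,\tag{3.2}$$

where

$$L_0a=qD(qa),\qquad L_1a=\operatorname{div}D(a\nabla\psi)+\nabla\psi\cdot D\nabla a,\qquad L_2=L.$$

We set $a_0=1/q$ and $a_{-1}=0$. Note that $L_0a_0=0$.

**Lemma 3** *Let $N\ge0$. Suppose that on some eddy there are smooth functions $a_1,\dots,a_N$ with*

$$L_0a_j+L_1a_{j-1}+L_2a_{j-2}=0,\qquad 1\le j\le N.\tag{3.3}$$

*Then for all $\nu,\sigma$ there is $u\in Z$ such that, with constants depending also on $N$,*

$$|\Theta(u)|\gtrsim1,\qquad W(u)\lesssim\sigma+\nu^{(N+1)/(N+3)}.$$

**Proof** We use an expansion of WKB type. Fix an interior level $\psi_0$ of the eddy and a nonzero $\zeta_0\in C_c^\infty(-1,1)$. For small $\delta>0$ put

$$\zeta(\psi)=\delta^{N+5/2}\zeta_0\Big(\frac{\psi-\psi_0}{\delta}\Big),\qquad \phi=\sum_{j=0}^Na_j\zeta^{(N+2-j)},\qquad u=\nabla^\perp\phi,$$

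extended by zero outside the eddy. Since $\|\zeta^{(i)}\|\asymp\delta^{N+3-i}$, we have

$$u=\zeta^{(N+3)}\tau+r,\qquad \|r\|+\|Dr\|\lesssim\delta,\qquad \|u\|\lesssim1,\qquad\|\nabla u\|\lesssim\delta^{-1}.$$

The coarea formula $q\,dx=ds\,d\psi$ and (2.1) give

$$\Theta(u)=\int\big(\zeta^{(N+3)}\big)^2\kappa q\,dx+O(\delta)=\pm2\pi\int_{-1}^1\big(\zeta_0^{(N+3)}\big)^2+O(\delta).$$

Hence $|\Theta(u)|\gtrsim1$ for all $\delta$ up to some fixed $\delta_0$.

By (3.2) and (3.3), the higher derivatives of $\zeta$ cancel in $L\phi$, leaving

$$L\phi=\zeta'''(L_1a_N+L_2a_{N-1})+\zeta''L_2a_N.$$

Let $v=\nabla^\perp\chi\in Z$, normalized so that $\chi$ has zero mean on the eddy. The $H^2$-norm of $\chi$ there is $\lesssim\|\nabla v\|$. Two integrations by parts in $\psi$ in (3.1) give

$$|(Du,v)|\lesssim(\|\zeta'\|+\|\zeta\|)\|\nabla v\|\lesssim\delta^{N+2}\|\nabla v\|.$$

Therefore $W(u)\lesssim\sigma+\nu\delta^{-2}+\nu^{-1}\delta^{2N+4}$. Take $\delta=\delta_0\nu^{1/(N+3)}$. $\square$

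## 3.2 Lower bounds

**Theorem 4** *The following bounds hold for small $h$.*

(i) *For every wind, $\Gamma_h\gtrsim(\sigma+\nu^{1/3})^{-1}$.*

(ii) *If the wind has a symmetric eddy, then $\Gamma_h\gtrsim(\sigma+\nu^{\beta})^{-1}$ for every $\beta<1$. The constant and the mesh threshold may depend on $\beta$.*

(iii) *If the wind has a circular eddy, then $\Gamma_h\gtrsim(\sigma+\nu)^{-1}$.*

**Proof** (i) For $N=0$ the hypothesis (3.3) is empty. Apply Lemma 3 and (2.4).

(ii) It suffices to solve (3.3) for every $N$. Call a function even or odd according to its parity under the reflection $\rho$. Both $\psi$ and $q$ are even. Since $\rho$ reverses orientation, $D$ and $L=\sum_i\partial_iD\partial_i$ exchange even and odd functions. As $\eta$ is arbitrary in (3.2), so do $L_0,L_1,L_2$.

Suppose that $a_{j-1}$ and $a_{j-2}$ are even. Then (3.3) reads $D(qa_j)=g$ with $g$ odd. Each streamline meets the axis of $\rho$ at some point $x_0$, and $\rho\Phi_tx_0=\Phi_{-t}x_0$. Thus $t\mapsto g(\Phi_tx_0)$ is odd and periodic. It has zero mean, and all its primitives are even. So a smooth even $a_j$ exists, and the induction continues.

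(iii) Place the centre at the origin, so that $b=g(|x|)Jx$ on the eddy, with $g$ of one sign. Let $u=f(|x|)Jx$, where $f\not\equiv0$ is smooth and supported inside the eddy. Then $Du=-gfx$ is the gradient of a radial function. Hence $(Du,v)=0$ for all $v\in Z$, and $W(u)\lesssim\sigma+\nu$. Also $\Theta(u)=\int gf^2|x|^2\,dx\ne0$. Apply (2.4). $\square$

## 3.3 Upper bounds

Let $S_tu=u\circ\Phi_t$. This is a unitary group on $L^2(\Omega)$, whose generator agrees with $D$ on $H_0^1(\Omega)$. Define

$$\|u\|_*^2=\nu\|\nabla u\|^2+\|u\|^2+[u]^2,\qquad [u]^2=\int_0^1\|S_tu-u\|^2\,\frac{dt}{t^2}.\tag{3.4}$$

This norm is componentwise. The function $\int_0^1|e^{it\lambda}-1|^2t^{-2}dt$ is at most $\pi|\lambda|$, and it is $\gtrsim|\lambda|$ for $|\lambda|\ge1$. By the spectral theorem,

$$|\mathcal F_\sigma(u,v)|\lesssim\|u\|_*\|v\|_*,\qquad [u]^2\le\pi\|u\|\,\|Du\|.\tag{3.5}$$

For $f\in L^2(\Omega)^2$, let $u\in Z$ solve

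$$\mathcal F_\sigma(u,v)=(f,v)\qquad\text{for all }v\in Z,\tag{3.6}$$

and let $R(\nu,\sigma)$ be the best constant in $\|u\|\le R\|f\|$. Taking $v=u$ gives $R\lesssim(\sigma+\nu)^{-1}$.

The next proof uses a Hilbert transform as a test function, a device from the theory of parabolic equations [8]. We take the transform along a group that preserves the constraint, and bound it by the transference argument of [6].

**Lemma 5** *For every wind and every $u\in Z$,*

$$\|u\|_*\lesssim(1+R)\,d,\qquad d:=\sup_{v\in Z\setminus\{0\}}\frac{\mathcal F_\sigma(u,v)}{\|v\|_*}.$$

**Proof** Transport of the stream function defines a strongly continuous group on $Z$:

$$T_t\nabla^\perp\chi=\nabla^\perp(\chi\circ\Phi_t),\qquad T_tu=(\nabla\Phi_t)^{-1}S_tu=(I+tY_t)S_tu.$$

The matrix $Y_t(x)$ is smooth in $(t,x)$. The maps $S_t$ preserve $[\cdot]$, and $[mu]\lesssim[u]+\|u\|$ for a Lipschitz multiplier $m$. Hence $\|T_tu\|_*\lesssim\|u\|_*$ for $|t|\le2$.

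For $0<r<1$ let $k(t)=1/t$ on $r<|t|<1$, and $k(t)=0$ elsewhere. Put

$$v_r=\int k(t)T_tu\,dt\in Z.$$

The Fourier transform of $k$ is bounded uniformly in $r$. Let $G(s)=T_su$ for $|s|\le2$, and $G(s)=0$ otherwise. For $|s|\le1$ we have $T_sv_r=\int k(t)G(s+t)\,dt$. Plancherel's theorem for Hilbert-space-valued functions gives

$$\|v_r\|_*^2\lesssim\int_{-1}^1\|T_sv_r\|_*^2\,ds\lesssim\int\|G(s)\|_*^2\,ds\lesssim\|u\|_*^2.\tag{3.7}$$

Now write

$$v_r=\int_r^1(S_t-S_{-t})u\,\frac{dt}t+z,\qquad z=\int_{r<|t|<1}Y_tS_tu\,dt.$$

Since $DS_tu=\partial_tS_tu$, an integration by parts in $t$ gives $\|Dz\|\lesssim\|u\|$. Thus $|(Du,z)|\lesssim\|u\|^2$. We also have

$$(Du,(S_t-S_{-t})u)=\frac d{dt}\|S_tu-u\|^2,\qquad\|S_ru-u\|\le r\|Du\|.$$

Another integration by parts therefore yields

$$\liminf_{r\to0}\,(Du,v_r)\ge[u]^2-C\|u\|^2.\tag{3.8}$$

Suppose first that $\sigma=1$, and put $E^2=\nu\|\nabla u\|^2+\|u\|^2$. Then $E^2\le d\|u\|_*$ and $(Du,v_r)\le(d+E)\|v_r\|_*$. From (3.7) and (3.8) we obtain $\|u\|_*^2\lesssim(d+E)\|u\|_*$. Hence $\|u\|_*\lesssim d+(d\|u\|_*)^{1/2}$, which gives $\|u\|_*\lesssim d$.

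For general $\sigma$, let $\tilde u\in Z$ solve $\mathcal F_1(\tilde u,v)=\mathcal F_\sigma(u,v)$ for all $v\in Z$. By the first case, $\|\tilde u\|_*\lesssim d$. Since

$$\mathcal F_\sigma(u-\tilde u,v)=(1-\sigma)(\tilde u,v),$$

we have $\|u\|\lesssim(1+R)d$. Finally, apply the first case to $\mathcal F_1(u,v)=\mathcal F_\sigma(u,v)+(1-\sigma)(u,v)$. $\square$

**Theorem 6** *For every wind and small $h$,*

$$\Gamma_h\lesssim1+R(\nu,\sigma)\lesssim(\sigma+\nu)^{-1}.$$

*The bound is achieved by taking $H_1$ to be the Gram matrix of (3.4) and $H_2=BH_1^{-1}B^T$.*

**Proof** By (3.5), $c_1\lesssim1$. In view of Lemma 1, it suffices to show that every limit point $\ell$ of $c_3$, as $h\to0$, satisfies $\ell\gtrsim(1+R)^{-1}$.

Let $u_h\in Z_h$ attain the inf-sup constant, with $\|u_h\|_*=1$. Pass to a subsequence along which $c_3\to\ell$ and $u_h$ converges weakly in $H^1$ to $u$. Then $u\in Z$ by (A2), and $\mathcal F_\sigma(u,v)\le\ell\|v\|_*$ for all $v\in Z$ by (A1). Lemma 5 gives $\|u\|_*\lesssim(1+R)\ell$.

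Rellich's theorem and (3.5) show that $\|u_h-u\|+[u_h-u]\to0$. Moreover, $\nu\|\nabla u_h\|^2\le\mathcal F_\sigma(u_h,u_h)\le c_3$. Passing to the limit in $\|u_h\|_*^2=1$ gives

$$1\le\ell+C(1+R)^2\ell^2,$$

as required. $\square$

## 3.4 Sharpness of the exponent 1/3

Theorems 4(iii) and 6 give $\Gamma_h\asymp(\sigma+\nu)^{-1}$ for a wind with a circular eddy. We now show that the other extreme in (1.4) also occurs.

For the scalar equation, functions of $\psi$ are annihilated by $D$, so the steady solution operator has norm of order $\nu^{-1}$ for every wind (cf. [2]). Under the divergence constraint, a suitably asymmetric wind does much better.

**Theorem 7** *There are a smooth annular domain and a wind on it for which $R(\nu,0)\lesssim\nu^{-1/3}$. For this wind and small $h$,*

$$\Gamma_h\asymp(\sigma+\nu^{1/3})^{-1}.$$

**Proof** In (3.6) we have $\sigma\|u\|\le\|f\|$, so $R(\nu,\sigma)\le\min\{\sigma^{-1},2R(\nu,0)\}$. The second assertion thus follows from the first and Theorems 4(i) and 6.

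*The wind.* Let $\Sigma$ be a smooth Jordan curve other than a circle, oriented anticlockwise, with curvature $\kappa$. Choose $\psi$ near $\Sigma$, vanishing on $\Sigma$ and increasing outwards, and write $\omega=\Delta\psi$. By prescribing the first two normal derivatives, we arrange that

$$1/q=A_0+\partial_s\kappa,\qquad\omega=\kappa\qquad\text{on }\Sigma,$$

where $A_0$ is a large constant. Then

$$\oint_\Sigma\frac{d\kappa}{q}\ne0,\qquad\oint_\Sigma\frac{d\omega}q\ne0,\tag{3.9}$$

since both integrals equal $\oint(\partial_s\kappa)^2ds$.

Replacing $\psi$ by $f(\psi)$, with $f'>0$, changes $q$ to $f'q$ and $\omega$ to $f'\omega+f''q^2$. This preserves (3.9), because $\oint d(q^2)/q=0$. We may therefore take $\psi$ to be the area between $\Sigma$ and the level curve. All periods then equal one, $D=\partial_\theta$ and $dx=d\psi\,d\theta$.

By (2.1),

$$a_0L_1a_0=a_0D\kappa+D(\mathbf n\cdot\nabla a_0)-\kappa Da_0.$$

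The $\theta$-mean of this function is $\mu(\psi)=2\oint d\kappa/q$, so $\mu(0)\ne0$. Solving $D(qa_1)=\mu-a_0L_1a_0$ gives a smooth $a_1$ with $L_0a_1+L_1a_0=\mu q$. By (3.2),

$$L(a_0\eta'+a_1\eta)=\mu q\,\eta''+(L_1a_1+L_2a_0)\eta'+(L_2a_1)\eta.\tag{3.10}$$

We claim that the annulus $\Omega_\varepsilon=\{0<\psi<\varepsilon\}$ has the required property for all small $\varepsilon$. In the rest of the proof, integrals over $\Omega_\varepsilon$ and over $(0,\varepsilon)$ are divided by $\varepsilon$. Implied constants are independent of $\varepsilon$.

*A sequence of near-solutions.* Suppose that $\sup_\nu\nu^{1/3}R(\nu,0)=\infty$ for each $\varepsilon$ in a sequence tending to zero. All limits below are taken along this sequence. Since $R(\nu,0)\lesssim\nu^{-1}$, we can choose $\nu=\delta^3$ with $\delta\le\varepsilon^2$, and a solution of (3.6) with $\sigma=0$, $\|u\|=1$ and $\|f\|\le\varepsilon^2\delta$. The energy identity and (3.6) give

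$$\|\nabla u\|\le\varepsilon/\delta,\qquad |(Du,v)|\le\varepsilon\big(\delta\|v\|+\delta^2\|\nabla v\|\big)\quad(v\in Z).\tag{3.11}$$

Write $u=\nabla^\perp\chi$, with $\chi=0$ on the inner wall. On the outer wall $\chi$ is a constant, which we call $\varepsilon\alpha$. Put $w=\partial_\psi\chi$. Then

$$\|w\|+\|\partial_\theta\chi\|\asymp1,\qquad\|\chi\|\lesssim\varepsilon,\qquad\|\partial_\psi w\|\lesssim\varepsilon/\delta,$$

and the $\psi$-mean of $w$ equals $\alpha$ for almost every $\theta$. We shall show that $u-\alpha b\to0$, and then that this is impossible.

Call a sequence $g\in C_c^\infty(0,\varepsilon)$ *admissible* if $\|g^{(i)}\|\lesssim\delta^{-i}$ for $i=0,1,2$. We need the following approximation property.

**(P)** If $G\in H^1(0,\varepsilon)$, $\|G\|\lesssim1$ and $\|G'\|\lesssim\varepsilon/\delta$, then some admissible $g$ has the same mean as $G$ and satisfies $\|G-g\|\to0$.

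To prove (P), note that $\sup G^2\le\|G\|^2+2\varepsilon\|G\|\|G'\|\lesssim1+\varepsilon^2/\delta$. Layers of width $O(\delta)$ at the endpoints thus contribute $O(\delta/\varepsilon+\varepsilon)$ to $\|G\|^2$. Set $G$ to zero within $2\delta$ of the endpoints and mollify at scale $\delta$. Away from the layers the error is $O(\delta\|G'\|)=O(\varepsilon)$. Finally, restore the mean by adding a multiple of $g_0(\psi/\varepsilon)$, where $g_0\in C_c^\infty(0,1)$ is fixed and has integral one. The multiple tends to zero, and (P) follows.

*Step 1: regularity along streamlines.* For $|s|\le1$ let $u_s=\nabla^\perp(\chi(\psi,\theta+s))\in Z$. Then

$$\partial_su_s=Du_s-(u_s\cdot\nabla)b,\qquad\|u_s\|\lesssim1,\qquad\|\nabla u_s\|\lesssim\varepsilon/\delta.$$

By skew-symmetry and (3.11), the $s$-derivatives of $(u,u_s)$ and $\|u_s\|^2$ are bounded. Hence $\|u_s-u\|^2\lesssim|s|$.

Average this inequality over $0<s<1/m$. It follows that the Fourier modes in $\theta$ of index exceeding $m$ in modulus contribute $O(1/m)$ to $\|w\|^2+\|\partial_\theta\chi\|^2$. The remaining modes of $\partial_\theta\chi$ have norm $O(m\varepsilon)$. Therefore $\|\partial_\theta\chi\|\to0$.

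*Step 2: $w$ is nearly constant.* Let $g$ be admissible with mean zero, and let $\eta=\int_0^\psi g$. Then $\eta$ has compact support and $\|\eta\|\lesssim\varepsilon$. Consider

$$\phi=a\eta\qquad\text{or}\qquad\phi=a_0\eta'+a_1\eta,$$

where $a=a(\theta)$ is any fixed smooth periodic function. In both cases $v=\nabla^\perp\phi\in Z$ and $\delta\|v\|+\delta^2\|\nabla v\|\lesssim1$. So $(Du,v)\to0$ by (3.11).

By (3.2) and (3.10), $L\phi=eg'+O(1)$ in $L^2$, with $e=qD(qa)$ in the first case and $e=\mu q$ in the second. Using (3.1) and $\|\chi\|\lesssim\varepsilon$, we find

$$(Du,v)=(\chi,L\phi)=-(w,eg)+O(\varepsilon).$$

Replacing $e$ by $e(0,\theta)$ costs a further $O(\varepsilon)$. As $a$ varies, $D(qa)$ runs through all smooth functions of zero mean on $\Sigma$. Since $\mu(0)\ne0$, the functions $e(0,\cdot)$ span all smooth periodic functions.

Consequently each real Fourier coefficient $w_j(\psi)$ of $w$ satisfies $(w_j,g)\to0$ for every admissible $g$ of mean zero. Apply (P) to $G=w_j-\bar w_j$, where $\bar w_j$ is the mean of $w_j$. This gives $\|w_j-\bar w_j\|\to0$ for each $j$. With the tail bound of Step 1, we obtain $\|w-\alpha\|\to0$. Hence $\|u-\alpha b\|\to0$, and $|\alpha|\gtrsim1$ for small $\varepsilon$.

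*Step 3: exclusion of $\alpha b$.* Now let $g=g_0(\psi/\varepsilon)$ and $\eta=\int_0^\psi g$, where this primitive is not normalized, so that $\eta(\varepsilon)=\varepsilon$. Put

$$\phi=a_0g+a_1(\eta-\psi),\qquad v=\nabla^\perp\phi.$$

Then $\phi$ vanishes on both walls, and $\|L\phi\|\lesssim\varepsilon^{-1}$ by (3.10). The function $\chi-\alpha\psi$ also vanishes on both walls, and its norm is $o(\varepsilon)$ by Step 2. Therefore

$$(u-\alpha b,Dv)=-(\chi-\alpha\psi,L\phi)\to0.$$

On the other hand, $b$ is tangent to the walls and $L\psi=D\omega$. Thus

$$(b,Dv)=-(Db,v)=(D\omega,\phi)\longrightarrow\oint_\Sigma\frac{d\omega}q\neq0.$$

So $(u,Dv)$ stays away from zero.

The field $v$ need not vanish on the walls, so we modify it. By (P) there is an admissible $g_1$ of mean one with $\|g_1-1\|\to0$. Let $\lambda$ be its primitive with $\lambda(0)=0$, and put

$$\tilde v=\nabla^\perp\big(a_0g+a_1(\eta-\lambda)\big).$$

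This field has compact support and satisfies $\delta\|\tilde v\|+\delta^2\|\nabla\tilde v\|\lesssim1$. By (3.11), $(u,D\tilde v)\to0$. But

$$D(v-\tilde v)=(g_1-1)D(a_1b)+(\lambda-\psi)D\nabla^\perp a_1\to0\quad\text{in }L^2.$$

Hence $(u,Dv)\to0$, a contradiction. $\square$

# 4 Applications

## 4.1 Example: recirculating flows

Let $\sigma=0$ and consider the norm $\|\nabla u\|^2+\|p\|^2$. Here $c_1\lesssim1$ and $c_3\ge\nu$. By the Stokes inf-sup condition, the pressure mass matrix is spectrally equivalent to $BH_1^{-1}B^T$. Lemma 1 therefore gives $C_1/C_2=O(\nu^{-1})$.

The standard test wind

$$b=\big(2y(1-x^2),\,-2x(1-y^2)\big)\quad\text{on }(-1,1)^2$$

has stream function $(1-x^2)(1-y^2)$, and hence a symmetric eddy. By Theorem 4(ii), no componentwise norm gives a mesh-independent bound $O(\nu^{-\beta})$ with $\beta<1$. The Laplacian and the mass matrix already achieve the best exponent.

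The same conclusion holds for the regularized driven cavity of [10] when the wind is the exact Stokes flow. Its stream function is continuous up to the boundary and smooth inside. By uniqueness it is even about the vertical midline, and so it has a symmetric eddy: a regular level curve through an interior point of the midline is its own mirror image. The proof of Theorem 4(ii) uses only smoothness on the eddy, skew-symmetry of the convection term and boundedness of $\mathcal F_\sigma$ on $H_0^1$.

## 4.2 Time stepping

An implicit Euler step of length $\Delta t$ corresponds to $\sigma=1/\Delta t$. Theorems 4(i) and 6 determine the optimal ratio for all winds over a range of steps that widens as $\nu\to0$.

**Corollary 8** *For every wind, for $1\le\Delta t\le\nu^{-1/3}$ and for small $h$, we have $\Gamma_h\asymp\Delta t$.*

A componentwise norm can thus be robust in $\nu$ at a fixed step in this range, but not uniformly in the step.

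## 4.3 Augmented norms

Augmented Lagrangian preconditioners [1] couple the velocity components. The corresponding norms are

$$H_1=\operatorname{diag}(H_0,H_0)+\gamma B^TM_p^{-1}B,\qquad\gamma\ge0,\tag{4.1}$$

where $M_p$ is the pressure mass matrix. The estimates of Section 3 show how strong this coupling must be.

**Corollary 9** *Let $\sigma=0$ and let the wind have a circular eddy. For small $h$, every norm (4.1) and every $H_2$ satisfy*

$$\frac{C_1}{C_2}\gtrsim\frac1{\nu(1+\gamma C_1)}.$$

*This remains true if a nonnegative multiple of $B^TM_p^{-1}B$ is added to $F$. In particular, if $C_1$ and $C_2^{-1}$ stay bounded as $\nu\to0$, then $\gamma\gtrsim\nu^{-1}$ for small $\nu$.*

**Proof** Adding a multiple of $B^TM_p^{-1}B$ does not change the action of $F$ on $\ker B$, so (2.3) is unaffected. Take $u_h$ as in the proofs of Lemma 2 and Theorem 4(iii), so that $|\Theta(u_h)|/W_h(u_h)\gtrsim\nu^{-1}$.

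We have $\|Jx\|_{H_1}^2\le\|x\|_{H_1}^2+2\gamma\|\nabla u_h\|^2$ and $\nu\|\nabla u_h\|^2\le W_h(u_h)$. With $\Gamma=C_1/C_2$, the inequalities (2.3) give

$$\Gamma\Big(\Gamma+\frac{2\gamma C_1}\nu\Big)\ge\frac{\Theta(u_h)^2}{W_h(u_h)^2}\gtrsim\nu^{-2}.$$

Hence either $\Gamma\nu\ge1$ or $\Gamma\nu(1+2\gamma C_1)\gtrsim1$. $\square$

# 5 Conclusions

For a fixed smooth enclosed planar wind and fine meshes, no componentwise norm removes the dependence on the viscosity from the stability constants used in [10]. In the steady problem the optimal ratio grows at least like $\nu^{-1/3}$ and at most like $\nu^{-1}$, and both rates occur. For winds with a symmetric eddy, the standard norms already give the best exponent.

These results concern stability constants and are not lower bounds on GMRES iteration counts. They do not cover different norms for the two velocity components. The norm (3.4) is nonlocal, and we do not claim that it can be inverted cheaply. Finally, the domain in Theorem 7 is not simply connected. Whether the exponent $1/3$ can be raised for all winds in simply connected domains remains open.
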